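\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{hp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\AS}{\operatorname{AS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of the Small Bias Property\\ in Kernel Encompassing Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lapenta and Lavergne (2023) proposed two wild bootstrap tests of encompassing, one boosted and one locally robust, meant to work at the bandwidth that is optimal for estimation. We show that no distribution satisfies their assumptions. We then study what the tests can achieve with bounded data and a H\"older density that may vanish. For regressions of smoothness two and nonnegative compactly supported kernels peaked at zero, we find the exact range of power bandwidths and trimming thresholds. Inside it the tests are uniformly valid, and no trimming is needed. Outside it their asymptotic size is one. Our main lower bound also covers higher-order kernels, any fixed number of boosting steps, and general trimming rules. When the density and the regressions have $r\ge2$ derivatives in $p<2r$ variables and the kernel has order $r$, the original tests can be uniformly valid at the optimal bandwidth only with a nonnegative kernel. In that case they can be exactly when $p=1$ for the boosted test and $p\le3$ for the locally robust test.
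\end{abstract}

\noindent\textbf{Keywords:} Encompassing, Asymptotic Size, Trimming, Boosting, Wild Bootstrap.

\section{Introduction}

A model encompasses a rival when it can account for the rival's results (Mizon and Richard, 1986). Lapenta and Lavergne (2023), henceforth LL, carried this notion over to nonparametric regressions, where it becomes $\E[Y-\E(Y|W)|X]=0$. The same restriction underlies the exogeneity test of Blundell and Horowitz (2007). LL test it with integrated conditional moments (Bierens, 1982) of Nadaraya--Watson residuals. They correct these moments either by boosting (Di Marzio and Taylor, 2008) or by making them locally robust (Chernozhukov et al., 2022). The aim is the small bias property of Newey, Hsieh, and Robins (2004). With $r$ derivatives and $W\in\R^p$, the bias should fall from $h^r$ to $h^{2r}$, so that the estimation-optimal bandwidth $h\asymp n^{-1/(2r+p)}$ can be used whenever $r>p/2$.

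We ask how far this property can be taken. Our first contribution is to show that the assumptions of LL contradict each other.\footnote{All statements about LL, and all labels, refer to the arXiv version dated July 18, 2023.} Their theory therefore leaves open when the tests are valid.

Our second contribution is a set of lower bounds for compactly supported kernels. Let the density of $W$ have smoothness $\gamma$ and be allowed to vanish, and consider power bandwidths with $nh^{2p}\to\infty$. We construct null distributions with a bias of order $h^{\gamma+1}$ for the boosted statistic and $h^{\gamma+2}$ for the locally robust one. Raising the order of the kernel, adding a fixed number of boosting steps, or changing how low-density observations are trimmed does not remove this bias, and the bootstrap does not reproduce it. With the trimming rule of LL and a kernel that takes negative values, the bias can be of order $h^\gamma$. In their setting $\gamma=r$, so higher-order kernels require undersmoothing despite the corrections. We also obtain failures at single distributions, including a failure of the locally robust expansion under a log-concave density when $p\ge7$.

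Our third contribution is a matching upper bound for nonnegative kernels and regressions of smoothness two. It holds for every $\gamma>0$ and needs no trimming, sample splitting, or condition on the shape of the support. For kernels peaked at zero, the two bounds give necessary and sufficient conditions for the uniform validity of each test. For $p\le3$, the optimal bandwidth is admissible exactly when $\gamma>p/2$ for the locally robust test, and exactly when $\gamma>p/2+1$ for the boosted test. The two corrections are thus not interchangeable: boosting costs one more derivative of the density.

The closest earlier work gives sufficient conditions. Escanciano, Jacho-Ch\'avez, and Lewbel (2014) expand trimmed residual processes under undersmoothing. Song and Yuan (2026) test the same hypothesis as LL with a density bounded away from zero on a rectangle, boundary kernels, and undersmoothing. Escanciano (2026) studies locally robust tests with cross-fitting and product-rate conditions. We know of no earlier necessary conditions for the tests of LL. Some of the mechanisms we use are familiar. Chu and Marron (1991) discuss the sensitivity of Nadaraya--Watson smoothing to the design, and Khan and Tamer (2010) study trimming bias. The bias due to own observations appears in Cattaneo, Crump, and Jansson (2013) and Cattaneo and Jansson (2018). Our upper bound uses a counting argument from Stone (1977) and Devroye and Wagner (1980), and inequalities for nonnegative functions in the line of Glaeser (1963) and Ghisi and Gobbino (2013).

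Section 2 examines the assumptions of LL. Section 3 defines the statistics, Section 4 expands them, and Section 5 gives the lower bounds and the exact ranges. Section 6 concludes, and Section 7 gathers the proofs.

\section{Encompassing and Trimming}

\subsection{Encompassing and Conditional Covariance}

We observe a random sample of size $n$ from $(Y,W,X)$, where $W\in\R^p$ has density $f$. Let $m(W)=\E(Y|W)$ and $\eps=Y-m(W)$. The null hypothesis is
\begin{equation}\label{null}
\E(\eps|X)=0\quad\text{a.s.}
\end{equation}
Given a function $\varphi$ and a probability measure $\mu$ on an index set $\mathcal S$, let $\phi(x)$ be the map $s\mapsto\varphi(s'x)$. We regard it as an element of $L^2(\mu)$, treated as a real Hilbert space with norm $\|\cdot\|$. Define
\[
\iota(W)=\E(\phi(X)|W),\qquad V=\phi(X)-\iota(W),\qquad \Gamma(W)=\E(\eps V|W).
\]
If $X$ is not significant given $W$, then $\Gamma=0$. Encompassing only gives $\E\Gamma(W)=0$, a point also made by Song and Yuan (2026, Remark 2). Discarding a fraction of the sample can therefore shift the moments by that fraction, even under the null hypothesis.

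\subsection{A Conflict between the Trimming Conditions}

LL discard observations whose estimated density is below a threshold $\tau_n\to0$. Their Assumptions A(i) and B(i) imply that $f$ has bounded support and is Lipschitz on $\R^p$. With $d_n=(\log n/(nh^p))^{1/2}+h^r$, their Assumptions C(ii) and D(i) require
\begin{equation}\label{LL}
d_n\tau_n^{-3}=o(n^{-1/4})\qquad\text{and}\qquad \Pr(f(W)\le3\tau_n/2)=o(n^{-1/2}).
\end{equation}

\begin{prop}\label{void}
If $f$ is a Lipschitz density on $\R^p$ with bounded support, then no bandwidth sequence and no positive sequence $\tau_n\to0$ satisfy \eqref{LL}.
\end{prop}

\begin{proof}
The lines parallel to the first axis on which $f$ exceeds half its maximum form a set of positive measure. For small $\tau$, on each of them $f$ passes from $\tau/2$ to $\tau$, which takes a length at least proportional to $\tau$. Hence $\Pr(f(W)\le\tau)\ge\kappa\tau^2$ for some $\kappa>0$, and the second condition gives $\tau_n=o(n^{-1/4})$. But $d_n\ge n^{-1/2}$ for $n\ge3$, so the first condition gives $n^{1/12}\tau_n\to\infty$.
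\end{proof}

Propositions 4.2 and 5.1 of LL thus apply to no distribution. In what follows we retain boundedness and smoothness, drop Assumptions C and D, and let the bandwidth and the trimming vary.

\section{Test Statistics}

Let $K_{il}=K((W_i-W_l)/h)$ and $\widehat f_i=(nh^p)^{-1}\sum_lK_{il}$. The Nadaraya--Watson matrix $H$ has entries $K_{il}/(nh^p\widehat f_i)$, with a zero row if $\widehat f_i=0$.

A \emph{trimming rule} is a collection of weights $\widehat t_i\in[0,1]$, measurable functions of the design $(W_1,\dots,W_n)$, with $\widehat t_i=1$ whenever $\widehat f_i\ge\tau_n$. This includes smooth trimming, trimming on $|\widehat f_i|$ as in Robinson (1988), and no trimming. LL use \emph{threshold trimming}, $\widehat t_i=\1(\widehat f_i\ge\tau_n)$. Let $D=\operatorname{diag}(\widehat t_i)$.

In matrix products, $Y,m,\eps,\phi,\iota,V$ stand for vectors of sample values. The wild bootstrap sample is $Y_i^*=(HY)_i+\xi_i\widehat\eps_i$, where $\widehat\eps=(I-H)Y$. We study the processes
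\[
T_n=n^{-1/2}\phi'MY,\qquad T_n^*=n^{-1/2}\phi'M^*Y^*.
\]
The test of level $\alpha\in(0,1)$ rejects when $\|T_n\|^2$ exceeds the conditional $1-\alpha$ quantile of $\|T_n^*\|^2$. The bias corrected (BC) and locally robust (LR) tests of LL have
\begin{align*}
\text{BC:}\quad M&=D(I-2H+HDH), & M^*&=D(I-HD)^2,\\
\text{LR:}\quad M&=(I-H')D(I-H), & M^*&=(I-H')D(I-HD).
\end{align*}
To allow for further corrections, we consider a wider family.

\begin{defn}
Let $j\ge0$, $k\ge1$, and $j+k\ge2$. A test has \emph{type} $(j,k)$ if $M$ and $M^*$ are fixed polynomials in the noncommuting matrices $H,H',D$ such that both reduce to
\[
M_0=(I-H')^j(I-H)^k
\]
when $D$ is replaced by $I$, and $M$ reduces to $D$ when $H$ is replaced by $0$. Its \emph{gain} is $g=1$ if $j=0$ and $g=2$ if $j\ge1$.
\end{defn}

BC has type $(0,2)$ and gain one. LR has type $(1,1)$ and gain two. Boosting the regression $k-1$ times gives type $(0,k)$, and boosting the two regressions in LR gives the types with $j\ge1$.

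\section{Asymptotic Analysis}

Let $C^\gamma_L$ be the set of functions on $\R^p$ whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, those of top order being H\"older with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. On $\R^p$, $|\cdot|$ is the maximum norm.

\begin{defn}
For $\gamma>0$ and an integer $r\ge2$, $\cP(\gamma,r,L)$ is the set of distributions such that (i) $|Y|\le L$, $|W|\le L$, and $X\in\mathcal X$; (ii) $f\in C_L^\gamma$; (iii) $m$ and each $\iota_s(\cdot)=\E(\varphi(s'X)|W=\cdot)$ have versions in $C_L^r$; and (iv) $\E\|\eps V\|^2\ge1/L$. Those that satisfy \eqref{null} form $\cP_0(\gamma,r,L)$.
\end{defn}

The smoothness setting of LL is $\gamma=r$. The following assumptions are maintained throughout.

\begin{hp}
The test has type $(j,k)$. The sets $\mathcal X$ and $\mathcal S$ are compact, $\varphi$ is continuous, and $\phi:\mathcal X\to L^2(\mu)$ is not constant. The $\xi_i$ are i.i.d., independent of the sample, with mean zero and variance one.
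\end{hp}

\begin{hp}
The kernel $K$ is Lipschitz, symmetric, and supported in $[-1,1]^p$, with $\int K=1$ and $K(0)>0$.
\end{hp}

\begin{hp}
The sequences $h$ and $\tau_n$ are nonrandom, $h\asymp n^{-a}$ with $0<a<1/p$, and $0\le\tau_n\to0$.
\end{hp}

We say that $K$ has order $r$ if its moments of degrees $1,\dots,r-1$ vanish. A kernel of order $r>2$ must take negative values.

\begin{prop}\label{exp}
Let $K\ge0$, $b=\min\{4,\gamma+g\}$, and $b'<b$. For any trimming rule and all large $n$, uniformly over $\cP(\gamma,2,L)$,
\begin{multline*}
\E\Big\|T_n-n^{-1/2}\sum_i\eps_iV_i\Big\|+\E\Big\|T_n^*-n^{-1/2}\sum_i\xi_i\eps_iV_i\Big\|\\
\le C\Big(\sqrt n\,h^{b'}+\sqrt n\,\tau_n+\frac1{\sqrt n\,h^p}+h^{(\gamma\wedge2)/2}\Big).
\end{multline*}
One may take $b'=b$ if $\gamma<3$ or $g=2$.
\end{prop}

The choice $\tau_n=0$ is allowed, so the random denominator needs no trimming.

\section{Bootstrap Tests}

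We measure validity by the asymptotic size
\[
\AS(\gamma,r)=\sup_L\ \limsup_{n\to\infty}\ \sup_{P\in\cP_0(\gamma,r,L)}P(\text{the test rejects}).
\]

\subsection{Lower Bounds}

\begin{prop}\label{low}
If $a<1/(2p)$, then $\AS(\gamma,r)=1$ in each of the following cases:
\begin{itemize}
\item[(a)] $a\le1/(2\min\{2r,\gamma+g\})$, with any trimming rule;
\item[(b)] $a\le1/(2\gamma)$ and $K$ takes a negative value, with threshold trimming;
\item[(c)] $\limsup\sqrt n\,\tau_n>0$, with threshold trimming.
\end{itemize}
The same conclusion holds if
\begin{itemize}
\item[(d)] $a\ge1/(2p)$, $j+k=2$, and $0\le K\le K(0)$, with any trimming rule.
\end{itemize}
\end{prop}

The mechanism behind the exponent $\gamma+g$ is as follows. Where the density is of order $h^\gamma$, it can vary by a constant factor inside every kernel window. There the Nadaraya--Watson error is of order $h$, whatever the order of the kernel. In our construction a boosting step only multiplies this error by a constant. Local robustness multiplies it by a second error of order $h$. The bootstrap reproduces only a fixed fraction of the resulting bias. In (b), the density estimate is negative on a set of probability of order $h^\gamma$, which every threshold removes.

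\subsection{Exact Ranges}

\begin{prop}\label{exact}
Let $K\ge0$ and use threshold trimming. If
\begin{equation}\label{range}
\frac1{2\min\{4,\gamma+g\}}<a<\frac1{2p}\qquad\text{and}\qquad\sqrt n\,\tau_n\to0,
\end{equation}
then the rejection probability tends to $\alpha$ uniformly over each $\cP_0(\gamma,2,L)$. It tends to one at each $P\in\cP(\gamma,2,L)$ with $\E(\eps\phi(X))\ne0$.

If \eqref{range} fails, then $\AS(\gamma,2)=1$, provided that either $a<1/(2p)$, or $j+k=2$ and $K\le K(0)$.
\end{prop}

For BC and LR with $0\le K\le K(0)$, condition \eqref{range} is therefore necessary and sufficient. The exponent $a=1/(4+p)$ lies in the range if and only if $p\le3$ and $\gamma>p/2+2-g$. In the setting of LL we obtain an answer for kernels of every order.

\begin{cor}\label{opt}
Let $r\ge2$ and $r>p/2$, let $K$ have order $r$, and let $h\asymp n^{-1/(2r+p)}$. With threshold trimming, some sequence $\tau_n$ gives $\AS(r,r)=\alpha$ if and only if $K\ge0$ and $p<2g$. The last condition reads $p=1$ for BC and $p\le3$ for LR. In all other cases $\AS(r,r)=1$ for every $\tau_n$. If $p\ge2g$, then $\AS(r,r)=1$ for every trimming rule.
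\end{cor}

\begin{proof}
Here $a=1/(2r+p)$ is below both $1/(2p)$ and $1/(2r)$. Proposition \ref{low}(b) covers kernels with a negative value, and Proposition \ref{low}(a) covers $p\ge2g$. In the remaining case $r=2$, and \eqref{range} holds with $\tau_n=0$.
\end{proof}

\subsection{Failure at a Fixed Distribution}

The claims of LL are pointwise, whereas most distributions behind Proposition \ref{low} change with $n$. If the trimming factor is ignored, the first condition in \eqref{LL} reads $1/(4r)<a<1/(2p)$. Within this range the tests can also fail pointwise.

\begin{prop}\label{fixed}
Let $K$ have order $r\ge2$ and let $1/(4r)<a<1/(2p)$. Suppose that either (i) $a<1/(2(r+g))$, with any trimming rule, or (ii) $a<1/(2r)$ and $K$ takes a negative value, with threshold trimming. Then for some $L$ there is a single $P\in\cP_0(r,r,L)$, with $f$, $m$, and $\iota_s$ all $r$ times continuously differentiable, such that $\limsup_nP(\text{the test rejects})=1$.
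\end{prop}

These densities have many modes, while Assumption D(ii) of LL asks that $\{f\ge\tau_n/2\}$ be convex. Convexity does not in general restore their expansion.

\begin{prop}\label{logc}
Let $K$ have order $r\ge2$ with $\int u_1^rK(u)\,du\ne0$. Let $\rho>r$ and $a<\min\{1/(2p),1/(2\rho+6)\}$. There is a log-concave, compactly supported, $r$ times continuously differentiable density $f$ with the following property. For the LR statistic with threshold trimming and any positive $\tau_n\to0$, there is a null distribution with this density, bounded variables, and $C^\infty$ regressions, under which $T_n-n^{-1/2}\sum_i\eps_iV_i$ does not tend to zero in probability.
\end{prop}

Taking $\rho$ close to $r$, this applies to the optimal bandwidth whenever $7\le p<2r$.

\section{Concluding Remarks}

With a nonnegative kernel, no trimming, and $\gamma=r=2$, both tests are valid at the optimal bandwidth for one regressor. This is consistent with the simulations of LL, which use one regressor and a Gaussian kernel. For two or three regressors, only the locally robust test remains uniformly valid at that bandwidth.

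Our lower bounds concern Nadaraya--Watson statistics and do not limit all possible tests. A least squares series first step, for instance, has a smoothing bias controlled by a product of approximation errors (Donald and Newey, 1994). For kernels with negative values we have obtained only necessary conditions. We have not found the exact range under convex level sets, nor treated data-driven bandwidths or kernels with unbounded support.

\section{Proofs}

We use $C$ and $\kappa$ for large and small positive constants, and ``wpa1'' for ``with probability approaching one.'' For an $n$-vector with entries in $\R$ or $L^2(\mu)$, $|\cdot|_2$ is the root of the sum of squared norms. For a matrix $A$, $|A|_F$ is the Frobenius norm and $[A]$ is the largest absolute row or column sum. The norm $[\cdot]$ is submultiplicative and dominates the operator norm.

We will sometimes set rows of $H$ to zero. We call $H$ \emph{stable} if every nonzero row satisfies $|\sum_lK_{il}|\ge\kappa_0\sum_l|K_{il}|$ for a fixed $\kappa_0>0$. This always holds when $K\ge0$. The lemmas are proved in Section \ref{aux}.

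\subsection{Proof of Proposition \ref{exp}}

It suffices to treat $\gamma<3$ with $b'=b$. For $\gamma\ge3$, apply this case to a smoothness index close to $3$. Put $e_n=h^{\gamma\wedge2}+1/(nh^p)$.

\emph{Trimming.} The matrices $M-M_0$ and $M^*-M_0$ are linear combinations of products that contain a factor $I-D$. The $Y_i$, $\phi(X_i)$, and conditional means of $|Y_i^*|$ are bounded. By Lemma \ref{smoother},
\[
\E\|\phi'(M-M_0)Y\|+\E\|\phi'(M^*-M_0)Y^*\|\le C\E\sum_i(1-\widehat t_i)\le Cn\tau_n .
\]
We may therefore replace $M$ and $M^*$ by $M_0$.

\emph{Smoothing bias.} Let $A$ be $M_0$ or $M_0H$, and take $\delta_i,\zeta_i$ from Lemma \ref{resid}. If $j\ge1$, then $A=(I-H')A_1(I-H)$ with $[A_1]\le C$, so
\[
\|\iota'Am\|\le Ch^2(|\delta|_2^2+|\zeta|_2^2).
\]
If $j=0$, then $A=(I-H)A_1(I-H)$ with $[A_1]\le C$. Using $\delta_i\le1$ and $\delta_i^2\delta_l\le\delta_i^3+\delta_l^3$,
\[
\|\iota'Am\|\le Ch\sum_{i,l}|(A_1)_{il}|(\delta_i^2+\zeta_i)(\delta_l+\zeta_l)
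\le C\Big(h\sum_i\delta_i^3+h^2|\delta|_2^2+|\zeta|_2^2\Big).
\]
Since $2+(\gamma\wedge2)\ge\gamma+1$, Lemmas \ref{design} and \ref{resid} give in both cases
\begin{equation}\label{bias}
\E\|\iota'Am\|\le C(nh^b+h^{-p}),\qquad \E|Am|_2^2+\E|A'\iota|_2^2\le Cne_n .
\end{equation}

\emph{The original process.} We have
\[
\phi'M_0Y-V'\eps=\iota'M_0m+V'M_0m+\iota'M_0\eps+V'(M_0-I)\eps .
\]
By \eqref{bias} and Lemmas \ref{smoother}(ii) and \ref{moments}, the expected norm of the right side is at most $C(nh^b+h^{-p}+\sqrt{ne_n})$. Dividing by $\sqrt n$ gives the stated bound.

\emph{The bootstrap process.} Write
\[
\phi'M_0Y^*=\phi'M_0HY+\sum_l\xi_l\widehat\eps_l(M_0'\phi)_l .
\]
The first term obeys the bound just obtained, by the same decomposition with $M_0H$ in all four terms. The second differs from $\sum_l\xi_l\eps_lV_l$ by a term with second moment at most $C\E(|\widehat\eps-\eps|_2^2+|M_0'\phi-V|_2^2)$. Now
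\[
\widehat\eps-\eps=(I-H)m-H\eps,\qquad M_0'\phi-V=M_0'\iota+(M_0-I)'V .
\]
By Lemma \ref{resid}, \eqref{bias}, and the Frobenius bounds of Lemma \ref{smoother}, that second moment is at most $Cne_n$. \qed

\subsection{Proof of Proposition \ref{low}}\label{constr}

\emph{A family of null distributions.} Choose $x_+,x_-\in\mathcal X$ with $\phi(x_+)\ne\phi(x_-)$, and let $X=x_\pm$ according to a sign $Z=\pm1$. Then $\phi(X)=\phi_0+Z\psi$ with $\psi\neq0$. Let $\E(Z|W)=z(W)$ with $|z|\le1/2$, so that $\iota=\phi_0+z\psi$. With $U$ independent and uniform on $[-1,1]$, a cube $\cA$, and $\sigma\in(0,1]$, set
\begin{equation}\label{dgp}
Y=m(W)+c(W)\,\frac{Z-z(W)}{1-z(W)^2}+\sigma U\,\1(W\in\cA).
\end{equation}
Then $\E(\eps Z|W)=c(W)$ and $\Gamma=c\psi$. The null hypothesis holds as soon as $\E c(W)=0$.

Fix a closed cube $\cB^+$ disjoint from $\cA$ and a closed cube $\cB$ in its interior. Fix a compactly supported $C^\infty$ density $f_0$ that is a positive constant near $\cA$ and zero near $\cB^+$. We take
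\[
f=(1-\pi)f_0+f_1,\qquad \pi=\textstyle\int f_1\le1/2,
\]
where $f_1\ge0$, $m$, and $z$ are $C^\infty$ and supported in the interior of $\cB^+$. Unless we set $c=0$, we take $c=1$ on $\cB$, $c=-\Pr(W\in\cB)/\Pr(W\in\cA)$ on $\cA$, and $c=0$ elsewhere. Note that $\E\|\eps V\|^2\ge\kappa\sigma^2$. In each example below, once the constants are fixed, the distributions lie in one class $\cP_0(\gamma,r,L)$ for all large $n$.

\emph{A criterion for rejection.} Define
\[
\beta=\iota'Mm+\psi\sum_i(M_{ii}-1)c(W_i),\qquad
\beta^*=\iota'M^*Hm+\psi\sum_i(M^*H)_{ii}\,c(W_i).
\]
Multiplication by $H$ or $H'$ enlarges the spatial support of a vector by at most $h$. Hence rows of $H$ farther than $Ch$ from $\{m\ne0\}\cup\{c\ne0\}\cup\cA$ affect none of $T_n,T_n^*,\beta,\beta^*$. We set these rows to zero.

Lemma \ref{crit} shows that the limiting acceptance probability is at most $C\limsup\E Y^2/\Delta^2$ if
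\begin{equation}\label{gap}
\text{wpa1, $H$ is stable and }\ \|\beta\|-\|\beta^*\|\ge\Delta\sqrt n .
\end{equation}
In (a)--(c) we will have $\limsup\E Y^2\le\sigma^2$. It thus suffices to establish \eqref{gap}, along a subsequence, for some $\Delta>0$ free of $\sigma$, and then to let $\sigma\to0$.

\emph{Flat regions.} Suppose $f$ equals a constant $\eta_n$ near a cube, and $nh^p\eta_n$ grows like a power of $n$. By Lemma \ref{lln}, within $Ch$ of this cube the rows of $H$ are stable wpa1. There, both $\widehat f_i/\eta_n$ and the column sums of $H$ are uniformly
\begin{equation}\label{flat}
1+O_P\big((\log n/(nh^p\eta_n))^{1/2}\big).
\end{equation}
In particular nothing is trimmed near $\cA$, wpa1. Let $Q=\sum_{W_i\in\cB}(1-\widehat t_i)$. If $H$ is stable and $c=1$ on $\cB$, then Lemma \ref{smoother}(ii), applied to $M-D$ and $M^*H$, gives wpa1
\begin{equation}\label{betas}
\beta=\iota'Mm-Q\psi+O(h^{-p}),\qquad\beta^*=\iota'M^*Hm+O(h^{-p}).
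\end{equation}
When $a<1/(2p)$, the remainders are $o(\sqrt n)$.

\emph{Clustered designs.} Let $\chi$ be a $C^\infty$ density supported in $[-1,1]^p$. Given $u$ with $0<|u|<1$, constants $\varpi,\eta>0$, and $0<\theta<|u|/2$, put
\begin{equation}\label{clusters}
f_1(w)=\eta h^\gamma\sum_y\Big\{\chi\Big(\frac{w-y}{\theta h}\Big)+\varpi\,\chi\Big(\frac{w-y-hu}{\theta h}\Big)\Big\}.
\end{equation}
Here $y$ runs over the $J\asymp h^{-p}$ points of $5h\mathbb Z^p$ in the cube concentric with $\cB$ and half its size. The H\"older norm of $f_1$ of order $\gamma$ is bounded in $n$ and proportional to $\eta$. Each $y$ gives a cluster of two bumps. Distinct clusters are more than $h$ apart, so $H$ is block diagonal on them.

The expected counts in the two bumps are $N=n\eta h^\gamma(\theta h)^p$ and $\varpi N$. If $a\le1/(2\gamma)$ and $a<1/(2p)$, then $N$ grows like a power of $n$. By Chernoff's bound, wpa1 all counts are then within a factor $1\pm\theta$ of their means. We work on this event.

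\medskip
(a) \emph{First case: $a\le1/(2(\gamma+g))$.} Use \eqref{clusters} with $\varpi=2$ and $u$ such that $K(u)=K(0)/2$. Choose $z$ affine on $\cB$, with $z(w+hu)-z(w)=z_1h$ and $z_1\neq0$. Choose its value at the center of $\cB$ so that the value $\bar\iota$ of $\iota$ there is nonzero. Let $m=\lambda z$. The constants in the $O(\cdot)$ terms below do not depend on $\theta$ or $\lambda$.

For small $\theta$, all kernel values within a cluster are positive, so $H$ is stable. Up to $O(\theta)$, a row in the first bump gives total weights $(1/2,1/2)$ to the two bumps, and a row in the second gives $(1/5,4/5)$. Let $\mathbf e$ equal $-1/2$ on the first bump and $1/5$ on the second. Entry by entry,
\[
(I-H)z=z_1h\{\mathbf e+O(\theta)\},\qquad H\mathbf e=0.3\,\mathbf e+O(\theta).
\]
It follows that
\[
(I-H)^kz=z_1h\{0.7^{k-1}\mathbf e+O(\theta)\},\qquad (I-H)^kHz=z_1h\{0.3\cdot0.7^{k-1}\mathbf e+O(\theta)\}.
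\]
Over one cluster, the entries of $\mathbf e$ sum to $N(-0.1+O(\theta))$ and their squares to $N(0.33+O(\theta))$. Also $(I-H)\iota=\psi(I-H)z$ on the clusters, and the average of $\iota(y)$ over the clusters tends to $\bar\iota$. With $B_n=JNh^g\asymp nh^{\gamma+g}$, we obtain for large $n$
\[
\iota'M_0m=\lambda B_n\{v+O(\theta)\},\qquad \iota'M_0Hm=\lambda B_n\{0.3\,v+O(\theta)\},
\]
where
\[
v=-0.1\cdot0.7^{k-1}z_1\bar\iota\ \text{ if }j=0,\qquad v=0.33\cdot0.7^{j+k-2}z_1^2\psi\ \text{ if }j\ge1.
\]
In both cases $v\ne0$.

We now account for trimming. Each term of $M-M_0$ or $(M^*-M_0)H$ has the form $A_1(I-D)A_2$ with $[A_1],[A_2]\le C$. The vector $A_2m$ is supported on the clusters and has entries $O(|\lambda|)$. Thus $\|\iota'A_1(I-D)A_2m\|\le C|\lambda|Q$, and \eqref{betas} yields
\[
\|\beta-(\lambda B_nv-Q\psi)\|+\|\beta^*-0.3\lambda B_nv\|\le C|\lambda|(\theta B_n+Q)+o(\sqrt n).
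\]
Choose the sign of $\lambda$ so that $\lambda\langle v,\psi\rangle\le0$. The smoothing and trimming biases then cannot cancel:
\[
\|\lambda B_nv-Q\psi\|\ge(|\lambda|B_n\|v\|+Q\|\psi\|)/\sqrt2 .
\]
Fix $\theta$ and $|\lambda|>0$ small enough. Since $B_n\ge\kappa\sqrt n$ and $1/\sqrt2>0.7$, we get $\|\beta\|-\|\beta^*\|\ge0.3|\lambda|B_n\|v\|$ for large $n$, whatever the value of $Q$. This proves \eqref{gap}.

\emph{Second case: $a\le1/(4r)$.} Let $f_1$ be fixed and a positive constant near $\cB$, and let $c=0$. By continuity and the Riemann--Lebesgue lemma there is $\omega\ne0$ with $\int K(u)\cos(\omega'u)\,du=1/2$. Take
\[
m(w)=z(w)=h^r\chi_1(w)\cos(\omega'w/h),
\]
with $\chi_1\neq0$ smooth and supported in $\cB$. Wpa1, $H$ is stable and nothing is trimmed near $\cB$. Lemma \ref{lln} gives $Hm=m/2+o_P(h^r)$ uniformly over the entries.

Since $a(2r+p)<1$, the column sums in \eqref{flat} are $1+o_P(h^r)$, while the row sums are one. The constant part $\phi_0$ of $\iota$ therefore contributes $o_P(nh^{2r})$, and
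\[
\beta=2^{-j-k}|m|_2^2\,\psi+o_P(nh^{2r}),\qquad\beta^*=\beta/2+o_P(nh^{2r}).
\]
Finally $|m|_2^2/(nh^{2r})\to\frac12\int\chi_1^2f>0$ in probability, and $nh^{2r}\ge\kappa\sqrt n$. This proves \eqref{gap}.

\medskip
(b) By continuity there is $u$ with $K(u)=-tK(0)$ and $0<t\le1/2$. Use \eqref{clusters} with $\varpi=2/t$, and let $m=z=0$. The sum $\sum_lK_{il}$ equals $NK(0)(-1+O(\theta))$ in a first bump and $NK(0)(2/t-t+O(\theta))$ in a second bump, while $\sum_l|K_{il}|\le CN$. For small $\theta$, $H$ is stable and every first bump is trimmed. Hence $Q\ge JN/2\ge\kappa\sqrt n$, and \eqref{betas} gives \eqref{gap}.

\medskip
(c) Pass to a subsequence on which $\tau_n\ge2\eta n^{-1/2}$ with $\eta>0$. Let $m=z=0$ and $f_1=\eta n^{-1/2}\chi_2$, where $\chi_2\ge0$ is smooth and equals one near $\cB$. As $\sqrt n\,h^p$ grows like a power of $n$, \eqref{flat} applies. Wpa1, $H$ is stable and all observations in $\cB$ are trimmed. So $Q\ge\kappa\sqrt n$ wpa1, and \eqref{betas} gives \eqref{gap}.

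\medskip
(d) Let $m=z=0$ and $f_1=\eta\chi_2$, with $\eta$ small and fixed. Wpa1 nothing is trimmed near $\cA\cup\cB$. Let $K^{*q}$ be the $q$-fold convolution of $K$, and $k_q=K^{*q}(0)$. By Lemma \ref{lln} and induction on $q$, a product of $q$ factors $H$ or $H'$ has entries
\[
\{K^{*q}((W_i-W_l)/h)+o_P(1)\}/(nh^pf(W_i)),
\]
uniformly within $Ch$ of $\cA\cup\cB$. Since $j+k=2$ and $n^{-1}\sum_ic(W_i)/f(W_i)\to\int c$ in probability,
\[
h^p\beta\to(k_2-2k_1)\psi\textstyle\int c,\qquad h^p\beta^*\to(k_1-2k_2+k_3)\psi\int c
\]
in probability. The condition $0\le K\le K(0)$ gives $0<k_3\le k_2\le k_1$. Hence
\[
|k_1-2k_2+k_3|<k_1\le|k_2-2k_1|.
\]
Moreover $\int c=\operatorname{vol}(\cB)(1-O(\eta))$ and $h^{-p}\ge\kappa\sqrt n$. So \eqref{gap} holds with $\Delta$ free of $\sigma$ and of small $\eta$. As $\E Y^2\le\sigma^2+C\eta$, we conclude by letting $\sigma$ and $\eta$ tend to zero. \qed

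\subsection{Proof of Proposition \ref{exact}}

The last assertion follows from parts (a), (c), and (d) of Proposition \ref{low}. Under \eqref{range}, the bound of Proposition \ref{exp} tends to zero for $b'$ close to $b$.

Take any sequence $P_n\in\cP_0(\gamma,2,L)$. The variable $\eps V$ has mean zero and lies in a fixed compact subset of $L^2(\mu)$, because the closed convex hull of $\phi(\mathcal X)$ is compact. Every subsequence thus has a further subsequence along which the law of $\eps V$ converges.

On that compact set, the identity is uniformly approximated by finite-rank projections. The omitted parts of $n^{-1/2}\sum_i\eps_iV_i$ and $n^{-1/2}\sum_i\xi_i\eps_iV_i$ then have uniformly small second moments. The Lindeberg theorem applies to the projected sums, conditionally on the data for the second one. Hence $T_n$ converges in law, and $T_n^*$ conditionally in probability, to the same centered Gaussian element $\mathbb G$, with $\E\|\mathbb G\|^2\ge1/L$. The variable $\|\mathbb G\|^2$ is a nonzero weighted sum of independent chi-squares, so its distribution function is continuous. The rejection probability therefore tends to $\alpha$. As $P_n$ was arbitrary, the convergence is uniform.

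At a fixed alternative, $T_n/\sqrt n\to\E(\eps\phi(X))\neq0$ in probability, while $\E\|T_n^*\|=O(1)$. This gives consistency. \qed

\subsection{Proof of Proposition \ref{fixed}}

We use a gliding hump construction with $\sigma=1$ and $\gamma=r$. Inside $\cB^+$ choose disjoint closed cubes $\cB_q^+$, $q\ge1$, each with a closed cube $\cB_q$ in its interior. Call a distribution of the form \eqref{dgp} \emph{regular} if $f,m,z$ are $C^\infty$, $\E c(W)=0$, and $f>0$ on $\cA$ and on the compact supports of $m$ and $c$. Start from $P_0$, with $f=f_0$ and $m=z=c=0$, and set $n_0=1$.

Suppose $P_{q-1}$ is regular and uses only the first $q-1$ cubes. Insert in $\cB_q$ the clustered design of part (a) in case (i), or of part (b) in case (ii). That is, replace $f$ by $(1-\pi)f+f_1$, add the new pieces of $m$ and $z$, set $c=1$ on $\cB_q$, and adjust the value of $c$ on $\cA$ to keep $\E c(W)=0$. Choose first the new piece of $z$, then $\lambda$ and $\theta$, and last $\eta$, so that all new pieces have $C^r$ norm at most $2^{-q}$. Call the result $P_{q,n}$.

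Near the old supports of $m$ and $c$, the density is smooth and bounded away from zero. By Lemma \ref{lln} and a Taylor expansion, wpa1 the rows there are stable and untrimmed. The entries of $(I-H)m$, $(I-H)\iota$, and $(I-H')\iota$ there are uniformly $O_P(d_n)$, where for the last vector we use identity \eqref{adjoint}. The old pieces of $m$ therefore contribute $O_P(nd_n^2)$ to \eqref{betas}. This is $o_P(\sqrt n)$ because $1/(4r)<a<1/(2p)$.

Since the inequality on $a$ is strict, the new clusters give \eqref{gap} for every $\Delta$. By Lemma \ref{crit}, the rejection probability under $P_{q,n}$ tends to one. Also $P_{q,n}\to P_{q-1}$ in total variation, because $\pi\to0$ and $U$ has a density. Choose $n_q>n_{q-1}$ such that, at $n=n_q$, the rejection probability exceeds $1-1/q$, while this distance and the added mass are below $2^{-q-1}/n_{q-1}$.

To restore regularity, mix into $f$ a $C^\infty$ density supported in $\cB_q^+$ and positive on its interior, and adjust $c$ on $\cA$ again. A small enough weight preserves the preceding strict inequalities and adds a piece of $C^r$ norm at most $2^{-q}$. This defines $P_q$.

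The functions $f,m,z$ converge in $C^r$, and the limit $P$ lies in some $\cP_0(r,r,L)$. Its total variation distance from $P_q$ is at most $2^{-q}/n_q$. Its rejection probability at sample size $n_q$ is therefore at least $1-1/q-2^{-q}$. \qed

\subsection{Proof of Proposition \ref{logc}}

Let $\chi_3$ be a log-concave, compactly supported $C^\infty$ function equal to one on $[-2,2]$. One is obtained by convolving an interval indicator with a log-concave bump. Put
\[
f(w)=c_f\max(w_1,0)^\rho\prod_{l=1}^p\chi_3(w_l).
\]
The quantity $nh^{p+\rho}$ grows like a power of $n$. By Lemma \ref{lln}, on $\{|w|\le3/2,\ w_1\ge0\}$ kernel averages equal their means up to $o_P((w_1+h)^\rho)$, uniformly. We can thus choose a large $R_0$ such that, for any fixed and sufficiently large $R\ge R_0$, the following hold wpa1 on this set. Rows with $w_1\ge R_0h$ are stable and have $\widehat f\ge f/2$. Rows with $w_1\le R_0h$ have $\widehat f<\bar\tau_n$, where $\bar\tau_n=c_f(Rh)^\rho/2$.

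\emph{Case 1: $\tau_n>\bar\tau_n$ for all large $n$.} Use \eqref{dgp} with $m=z=0$, $\cB=[0,1/4]^p$, $\cA=[1/2,1]^p$, and $c$ as in Section \ref{constr}. The observations in $\cB$ with $w_1\le R_0h$ are trimmed, so $Q\ge\kappa nh^{\rho+1}$ wpa1. The matrix $M=(D-DH)'(D-DH)$ does not involve trimmed rows. After setting them to zero, $H$ is stable. By \eqref{betas} and the decomposition in the proof of Lemma \ref{crit}, $T_n=-n^{-1/2}Q\psi+O_P(1)$. This diverges, whereas $n^{-1/2}\sum_i\eps_iV_i=O_P(1)$.

\emph{Case 2: $\tau_n\le\bar\tau_n$ along a subsequence.} Use \eqref{dgp} with the same $\cA$, with $c=0$, and with a smooth $m=z$ equal to $w_1/4$ on $|w|\le3/2$. Wpa1 there are at least $\kappa nh^{\rho+1}$ observations with $|w|\le1$ and $x=w_1/h\in[R,2R]$, and all are retained. At each of them, uniformly,
\[
\frac4h\,((H-I)m)_i=\frac{\int K(u)u_1(x+u_1)^\rho\,du}{\int K(u)(x+u_1)^\rho\,du}+o_P(1).
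\]
The ratio is $\binom{\rho}{r-1}x^{1-r}\int u_1^rK(u)\,du+O(x^{-r})$. For large fixed $R$ it is bounded away from zero on $[R,2R]$. Hence, wpa1,
\[
m'Mm=\sum_i\widehat t_i\,((I-H)m)_i^2\ge\kappa nh^{\rho+3},
\]
and $nh^{\rho+3}/\sqrt n\to\infty$.

Compare this distribution with the one obtained by replacing $Y$ by $Y-m(W)$. Both satisfy the null hypothesis and have the same $\eps V$. Since $D(I-H)$ annihilates constants, the two remainders differ by $n^{-1/2}\psi\,Z'Mm$. Given the design, $Z'Mm$ has mean $m'Mm$ and is a linear form in independent signs with variances at least $3/4$. Its fourth moment is thus at most a constant times its squared second moment. By the Paley--Zygmund inequality, $|Z'Mm|\ge m'Mm/2$ with conditional probability at least $\kappa$. The two remainders cannot both tend to zero in probability. \qed

\subsection{Auxiliary Lemmas}\label{aux}

In these lemmas $h\le1$. The first is a version of the counting argument of Stone (1977) and Devroye and Wagner (1980).

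\begin{lem}\label{smoother}
Let $H$ be stable and $\max_i|W_i|\le L$.
\begin{itemize}
\item[(i)] $[H]\le C$, where $C$ depends only on $K$ and $\kappa_0$.
\item[(ii)] If $A$ is a fixed product of $H,H',D$ containing $H$ or $H'$, then $|A|_F^2+\sum_i|A_{ii}|\le Ch^{-p}$.
\item[(iii)] If $K\ge0$, then $\sum_i(1-\widehat t_i)\le Cn\tau_n$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $\kappa$ so that $K(u)\ge K(0)/2$ for $|u|\le\kappa$. Divide $\R^p$ into cells of side $\kappa h$, and let $N_i$ be the number of observations in the cell of $W_i$. Then $\sum_l|K_{il}|\ge K(0)N_i/2$, so
\[
|H_{il}|\le C\,\1(|W_i-W_l|\le h)/N_i .
\]
The sum of $1/N_i$ over a nonempty cell is one. This bounds the absolute column sums and gives $\sum_i1/N_i\le Ch^{-p}$. The absolute row sums are at most $1/\kappa_0$. This proves (i), and also $|H|_F^2+\sum_i|H_{ii}|\le Ch^{-p}$.

The Frobenius bound in (ii) follows because all factors have bounded operator norm. If $A$ has one factor $H$ or $H'$, then $|A_{ii}|\le|H_{ii}|$. Otherwise $A=A_1A_2$ with such a factor in each part, and $\sum_i|A_{ii}|\le|A_1|_F|A_2|_F$.

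For (iii), $\widehat t_i<1$ implies $\widehat f_i<\tau_n$, hence $1\le Cnh^p\tau_n/N_i$. Now sum over $i$.
\end{proof}

\begin{lem}\label{moments}
Let $A$ depend only on the design, let $\E_W$ denote expectation given the design, and let $\sigma_l^2=\E_W\eps_l^2$. With $C$ depending only on $\phi$,
\begin{gather*}
\E_W\|V'Am\|^2\le C|Am|_2^2,\qquad \E_W\|\iota'A\eps\|^2=\sum_l\sigma_l^2\|(A'\iota)_l\|^2,\\
\E_W\Big\|V'A\eps-\sum_iA_{ii}\Gamma(W_i)\Big\|^2\le C\sum_{i,l}\sigma_l^2A_{il}^2 .
\end{gather*}
\end{lem}

\begin{proof}
Given the design, the pairs $(\eps_i,V_i)$ are independent and centered, and $V_i$ is bounded. This gives the first line and handles the diagonal terms in the second. Two off-diagonal terms $V_i\eps_l$ and $V_{i'}\eps_{l'}$ are orthogonal unless $\{i,l\}=\{i',l'\}$.
\end{proof}

The next lemma measures how much a density can vary, in relative terms, within a kernel window. Its proof uses Glaeser's (1963) argument, a localization in the spirit of Fefferman and Phong (1978), and a standard sublevel estimate (see Carbery, Christ, and Wright, 1999).

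\begin{lem}\label{design}
Let $0<\gamma<3$ and let $f\in C_L^\gamma$ be a density supported in $|w|\le L$. There is a function $\delta:\{f>0\}\to[h,1]$ such that
\[
\E\delta(W)^2\le Ch^{\gamma\wedge2},\qquad\E\delta(W)^3\le Ch^\gamma ,
\]
with the following property. If $\delta(w)<1$, then on the cube of radius $2h$ around $w$, $f$ is within $\delta(w)f(w)/2$ of $f(w)$ and within $C\delta(w)^2f(w)$ of an affine function. The constants depend only on $\gamma,p,L$.
\end{lem}

\begin{proof}
Write $\bar\gamma=\gamma\wedge2$. If $\gamma\le2$, let $\ell=f^{1/\gamma}$. If $\gamma>2$, let $\ell=\min\{f^{1/\gamma},(f/\Lambda)^{1/2}\}$, where $\Lambda$ is the operator norm of the Hessian of $f$. Let $\dot f=\nabla f$ if $\gamma>1$ and $\dot f=0$ otherwise. For $|u|\le\ell=\ell(w)$, Taylor's formula gives
\[
|f(w+u)-f(w)-\dot f(w)'u|\le Cf(w)(|u|/\ell)^{\bar\gamma}.
\]
Since $f\ge0$, this forces $|\dot f(w)|\le Cf(w)/\ell$. Hence $|f(w+u)-f(w)|\le Cf(w)(|u|/\ell)^{\bar\gamma/2}$ for the same $u$.

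Set $\delta=\min\{1,C_0(h/\ell)^{\bar\gamma/2}\}$ with $C_0$ large. The local properties follow, and $\delta\ge h$ because $\ell$ is bounded. Both moment bounds follow from
\begin{equation}\label{ell}
\E\ell(W)^{-\gamma}\le C .
\end{equation}
Indeed, $\delta^3\le\delta^2\le C(h/\ell)^\gamma$ if $\gamma\le2$. If $\gamma>2$, then $\delta^3\le\delta^\gamma\le C(h/\ell)^\gamma$ and $\E\delta^2\le(\E\delta^\gamma)^{2/\gamma}$.

For $\gamma\le2$, \eqref{ell} holds because the support is bounded. For $\nu=\gamma-2\in(0,1)$, it remains to bound $\int_{f>0}\Lambda^{1+\nu/2}f^{-\nu/2}$. For dyadic $t$, cover $\{t<\Lambda\le2t\}$ by the cubes that meet it in a grid of side $d=\kappa t^{1/\nu}$. For small $\kappa$, the Hessian varies by at most $t/2$ on each such cube. So $t/2\le\Lambda\le3t$ there, and in some fixed direction the second derivative of $f$ has absolute value at least $t/2$.

Consider a segment of the cube in that direction. If $\{f\le y\}$ has length $x>0$ on it, this set contains three points at mutual distances at least $x/3$. Their second divided difference is at least $t/4$ and at most $Cy/x^2$ in absolute value. The increasing rearrangement of $f$ on the segment is therefore at least $tx^2/C$. By Fubini's theorem, the integral over the cube is at most
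\[
Ct^{1+\nu/2}d^{\,p-1}\int_0^{Cd}(tx^2)^{-\nu/2}\,dx\le Ct\,d^{\,p-\nu}\le Cd^{\,p}.
\]
Summing over cubes gives at most $C\operatorname{vol}\{t/2\le\Lambda\le3t\}$. These sets lie in the support of $f$, and each point belongs to at most three of them. Summing over $t$ proves \eqref{ell}.
\end{proof}

\begin{lem}\label{resid}
Let $K\ge0$, $\gamma<3$, $P\in\cP(\gamma,2,L)$, and $\delta_i=\delta(W_i)$. There are functions $\zeta_i\ge0$ of the design with $\E|\zeta|_2^2\le Ch^{-p}$ such that
\[
|((I-H)m)_i|+\|((I-H)\iota)_i\|\le Ch(\delta_i+\zeta_i),\qquad\|((I-H')\iota)_i\|\le C(\delta_i^2+\zeta_i).
\]
\end{lem}

\begin{proof}
Write $f_i=f(W_i)$ and $\eta(w)=(nh^pf(w))^{-1/2}$. Then $\E\sum_i\eta(W_i)^2\le Ch^{-p}$. Call $w$ \emph{good} if $\delta(w)<1$ and $\eta(w)\le1$. The two left sides are always at most $Ch$ and $C$. So if $W_i$ is not good, $\zeta_i=\eta(W_i)$ works.

Let $\mathcal N$ be the set of $v$ such that $\eta(v)\le\sqrt2$ and $f\le3f(v)$ within distance $h$ of $v$. It contains every point within $h$ of a good point. Given $W_i=v\in\mathcal N$, for any $G$ bounded by $C$ within distance $h$ of $v$,
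\begin{equation}\label{local}
\frac1{nh^pf(v)}\sum_lK_{il}G(W_l)=\frac1{f(v)}\int K(u)(Gf)(v+hu)\,du+R_i(G),
\end{equation}
where $\E(\|R_i(G)\|^2|W_i=v)\le C\eta(v)^2$. Indeed, the terms $l\ne i$ have total variance at most $C\eta(v)^2$, while the term $l=i$ and the factor $(n-1)/n$ in the mean contribute $O(\eta(v)^2)$. The function $G$ may depend on $v$. Setting $R_i(G)=0$ where it is not defined, we have $\E|R(G)|_2^2\le Ch^{-p}$.

Now let $W_i=w$ be good. Take $G=1$. Since $K$ reproduces affine functions, Lemma \ref{design} gives
\begin{equation}\label{ratio}
|1-\widehat f_l/f_l|\le C\delta_i^2+|R_l(1)|\qquad\text{whenever }|W_l-w|\le h .
\end{equation}
Next take $G=(m-m(w))/h$. The integral term in \eqref{local} is $O(h+\delta_i)=O(\delta_i)$. With $x=((H-I)m)_i$, the left side of \eqref{local} is $x\widehat f_i/(hf_i)$. Since $|x|\le Ch$,
\[
|x|\le|x\widehat f_i/f_i|+Ch|1-\widehat f_i/f_i|\le Ch\{\delta_i+|R_i(G)|+|R_i(1)|\}.
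\]
The same argument applies to $\iota$. For the last bound, use the identity
\begin{equation}\label{adjoint}
(H'\iota)_i=\frac1{nh^p}\sum_lK_{il}\frac{\iota(W_l)}{f_l}+\sum_lH_{li}\,\iota(W_l)\Big(1-\frac{\widehat f_l}{f_l}\Big).
\end{equation}
By \eqref{local} with $G=f(w)\iota/f$, the first term is $\iota(w)+O(h^2)+R_i(G)$, and $h^2\le\delta_i^2$. By \eqref{ratio}, the second has norm at most $C\delta_i^2+C\sum_lH_{li}|R_l(1)|$. Let $\zeta_i$ be the sum of the norms of all the error terms above. Since $[H]\le C$, we have $\E|\zeta|_2^2\le Ch^{-p}$.
\end{proof}

\begin{lem}\label{crit}
For null distributions of the form \eqref{dgp}, condition \eqref{gap} implies
\[
\limsup_n\Pr(\text{the test accepts})\le C\limsup_n\E Y^2/\Delta^2,
\]
where $C$ depends only on $K$, $\kappa_0$, $\phi$, $\alpha$, and the polynomials $M,M^*$.
\end{lem}

\begin{proof}
The event in \eqref{gap} depends only on the design. On it, write
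\[
\sqrt n\,T_n=\beta+\psi\sum_ic(W_i)+R,\qquad\phi'M^*HY=\beta^*+R^*.
\]
Lemmas \ref{smoother}(i) and \ref{moments} give $\E_W(\|R\|^2+\|R^*\|^2)\le C\E_W|Y|_2^2$. The sum $\sum_ic(W_i)$ has mean zero and variance at most $n\E Y^2$.

Given the data, $\sqrt n\,T_n^*-\phi'M^*HY$ has second moment at most $C|Y|_2^2$. By Chebyshev's inequality, the $1-\alpha$ quantile of $\sqrt n\|T_n^*\|$ is at most $\|\beta^*\|+\|R^*\|+C|Y|_2$. Acceptance therefore requires
\[
\|R\|+\|R^*\|+\|\psi\|\Big|\sum_ic(W_i)\Big|+C|Y|_2\ge\Delta\sqrt n .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{lln}
Let $G_n(v,w')$ be real, uniformly bounded, and Lipschitz with constants $O(1/h)$. Let $\bar f(w)=\sup_{|v-w|\le2h}f(v)$, where $f$ may depend on $n$. Wpa1, uniformly over $w,w'$ in a bounded set, the average $(nh^p)^{-1}\sum_lK((W_l-w)/h)G_n(W_l,w')$ differs from its mean by at most
\[
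C\Big\{\Big(\frac{\bar f(w)\log n}{nh^p}\Big)^{1/2}+\frac{\log n}{nh^p}\Big\}.
\]
The same holds with $|K|$ in place of $K$.
\end{lem}

\begin{proof}
Take a grid for $(w,w')$ whose mesh is a large negative power of $n$. At the grid point nearest to $(w,w')$, the summands are bounded and have variance at most $Ch^p\bar f(w)$. Bernstein's inequality and a union bound over the polynomially many grid points give the bound there. The Lipschitz conditions extend it to all points.
\end{proof}

\end{document}
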